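\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\Large\bf The dual-primal balanced augmented Lagrangian method with non-summable parameter changes}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Xu [arXiv:2109.02106] proved that the dual-primal balanced augmented Lagrangian method (ALM) converges for every fixed choice of its parameters. Variable metric theory lets the parameters move if their changes are summable. We show that summability is not needed, and we find the exact thresholds. Let $\tau_k>0$ be nonincreasing. Bounding the $k$-th change of the parameters by $\tau_k$ guarantees convergence if and only if $\sup_N\sum_{k=N}^{N^2}\tau_k<\infty$. This allows $\tau_k=1/(k\log k)$, so the parameters need not have a limit. Bounding their deviation from a fixed value by $\tau_k$ guarantees convergence if and only if $\tau_k=O(k^{-1/2})$. Both kinds of variation may occur together, and the squared residual is still $o(1/k)$. The convergence theorem holds for the variable metric proximal point algorithm in any finite dimension.\par}

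\section{Introduction}

We study the convex programming model
\begin{equation}\label{problem}
\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},
\end{equation}
with a convex function $\theta:\R^n\to\R$, a closed convex set $\mathcal X\subseteq\R^n$, $A\in\R^{m\times n}$ and $b\in\R^m$. Its Lagrangian is assumed throughout to have a saddle point. The augmented Lagrangian method (ALM) \cite{Hes,Pow} solves \eqref{problem} through subproblems that couple $\theta$ with $A$. The balanced ALM of He and Yuan \cite{HY} removes this coupling at the price of a linear system in the multiplier update, and Xu \cite{Xu} introduced the version that updates the multiplier first. With $w=(x,\lambda)$, and with parameters that may depend on $k$, Xu's method is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\bar\lambda^k&=\lambda^k-\big(\tfrac1{\beta_k}AA^T+\delta_kI_m\big)^{-1}(Ax^k-b),\\
\bar x^k&=\arg\min\Big\{\theta(x)+\tfrac{\beta_k}2\big\|x-x^k-\tfrac1{\beta_k}A^T(2\bar\lambda^k-\lambda^k)\big\|^2\ \Big|\ x\in\mathcal X\Big\},\\
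w^{k+1}&=w^k-\alpha_k(w^k-\bar w^k).
\end{aligned}\right.
\end{equation}
The main theorem of that paper \cite[Theorem 3.2]{Xu} states that $\{w^k\}$ converges to a saddle point for all constant $\beta>0$, $\delta>0$ and $\alpha\in(0,2)$. Li, Xia and Zhang \cite{LXZ} later identified the method with a proximal ADMM for the dual problem, and accelerated it for strongly convex $\theta$.

Good parameter values are rarely known in advance, so one would like to adjust them during the run. The scheme is then a proximal point algorithm (PPA) with a variable metric $H_k$, and the known theory gives convergence when
\begin{equation}\label{BV}
\sum_k\|H_{k+1}-H_k\|<\infty;
\end{equation}
see \cite{PLS,CV} and \cite[Corollary 2.7]{LMN}. (For matrices with uniform spectral bounds, the one-sided forms of this condition are equivalent to it, as one sees by taking traces.) Summable changes are also the usual safeguard for self-adaptive ADMM \cite{HYW}, for Douglas--Rachford splitting with variable step sizes \cite{LT,ABDT}, and for learned primal-dual metrics \cite{SO}. The recent work \cite{Online} on ADMM relaxes summability, but assumes that the iterates are bounded. For the inexact PPA, Han and He \cite{HH} observed that relative errors need only be square summable, and we borrow their way of absorbing such errors.

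The purpose of this paper is to determine how much the parameters in \eqref{alg} may vary. Write $\pi_k=(\beta_k,\delta_k)$. We always assume that $\pi_k$ stays in a compact subset of $(0,\infty)^2$ and that $\alpha_k$ stays in a compact subset of $(0,2)$. Theorem \ref{main} shows that $\{w^k\}$ converges to a saddle point whenever some sequence $\hat\pi_k$ in a compact subset of $(0,\infty)^2$ satisfies
\begin{equation}\label{S}
\sup_{N\ge1}\ \sum_{k=N}^{N^2}\|\hat\pi_{k+1}-\hat\pi_k\|<\infty
\qquad\text{and}\qquad
\sup_{N\ge1}\ \sum_{k=N}^{2N}\|\pi_k-\hat\pi_k\|^2<\infty .
\end{equation}
Neither supremum has to be small, the parameters may depend on the iterates, and nothing more is assumed about the problem. For example, one may reset the parameters arbitrarily at every iteration $k=2^{2^j}$. One may also take
$$\beta_k=2+\sin\log\log(k+3)\qquad\text{or}\qquad\beta_k=2+(-1)^k/\sqrt{k+1}.$$
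Neither of these sequences has bounded variation, even up to a square summable perturbation. Both parts of \eqref{S} are sharp: Corollary \ref{iff} turns each into a necessary and sufficient condition on a nonincreasing tolerance sequence.

Under \eqref{S} the error terms in the usual contraction inequality are not summable, so that inequality does not even bound the iterates. Our proof uses the finite dimension twice. A rank argument shows that, between iterations $N$ and $N^2$, the distance to any good approximate solution grows by at most a constant factor. Much later iterates are such approximate solutions. Their convex hulls are nested, and a geometric lemma on nested convex sets then forces convergence.

Section \ref{sec2} collects the tools, and Section \ref{sec3} proves convergence and the rates. Section \ref{sec4} treats more general models. Section \ref{sec5} constructs the divergent examples, and Section \ref{sec6} concludes.

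\section{Preliminaries}\label{sec2}

\subsection{Variational inequality reformulation of (\ref{problem})}

Put $\Omega=\mathcal X\times\R^m$ and $F(w)=(-A^T\lambda,\,Ax-b)$. For $\bar w\in\Omega$, let $T(\bar w)$ be the set of vectors $g$ such that
\begin{equation}\label{VI}
\theta(x)-\theta(\bar x)+\ip{w-\bar w}{F(\bar w)}\ge\ip{w-\bar w}{g},\qquad\forall\,w\in\Omega,
\end{equation}
and let $T$ be empty outside $\Omega$. The operator $T$ has a closed graph. It is monotone because $\ip{w-\bar w}{F(w)-F(\bar w)}=0$. Its set of zeros $\Omega^*$ is the set of saddle points.

\subsection{Prediction-correction interpretation of (\ref{alg})}

We quote the following facts, which concern a single iteration.

\begin{lemma}[{\cite[Lemma 3.1 and Proposition 3.1]{Xu}}]\label{pred}
For $\beta,\delta>0$ the matrix
$$H(\beta,\delta)=\begin{pmatrix}\beta I_n&-A^T\\-A&\frac1\beta AA^T+\delta I_m\end{pmatrix}$$
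is positive definite, and the predictor in \eqref{alg} satisfies $H(\pi_k)(w^k-\bar w^k)\in T(\bar w^k)$.
\end{lemma}

Set $d=n+m$, $H_k=H(\pi_k)$ and $G_k=H(\hat\pi_k)$. The map $H$ is Lipschitz on compact subsets of $(0,\infty)^2$. Hence, under \eqref{S}, the method has the following properties.
\begin{itemize}
\item[(A1)] $T$ is a monotone operator on $\R^d$ with a closed graph and a nonempty set of zeros $\Omega^*$, and
$$r^k:=w^k-\bar w^k,\qquad g^k:=H_kr^k\in T(\bar w^k),\qquad w^{k+1}=w^k-\alpha_kr^k .$$
\item[(A2)] The matrices $H_k$ and $G_k$ are symmetric, their eigenvalues lie in a compact subset of $(0,\infty)$, and the $\alpha_k$ lie in a compact subset of $(0,2)$.
\item[(A3)] For some $V$, the numbers $\eta_k:=\|G_{k+1}-G_k\|$ and $\varepsilon_k:=\|H_k-G_k\|$ satisfy
$$\sum_{k=N}^{N^2}\eta_k\le V\quad\text{and}\quad\sum_{k=N}^{2N}\varepsilon_k^2\le V\qquad\text{for all }N\ge1.$$
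\end{itemize}

\subsection{Two geometric lemmas}

Let $\mathbb B$ be the closed unit ball of $\R^d$ and $I$ a compact interval. Let $y:I\to\R^d$ be $1$-Lipschitz and piecewise affine, and let $u:I\to\mathbb B$ be piecewise constant, both with finitely many pieces. We call $(y,u)$ \emph{$\sigma$-admissible} if, for $s,t\in I$,
$$\ip{u(t)}{y(s)-y(t)}\ \ge\ \begin{cases}-\sigma(s-t),&s\ge t,\\-\sigma|I|,&s\le t.\end{cases}$$
The next proof integrates a support function of the remaining curve over all directions. This device comes from the theory of self-contracted curves \cite{MP,DDDL}.

\begin{lemma}\label{curve}
For every $d$ and $\epsilon>0$ there is $\sigma>0$ such that each $\sigma$-admissible pair in $\R^d$ satisfies $\int_I\ip{u}{y'}\,dt\le\epsilon|I|$.
\end{lemma}

\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. Let $\sigma'$ be the constant for $(d-1,\epsilon/4)$, and put $\gamma=\min\{\sigma'/2,\epsilon/4,1\}$ and $\nu=\gamma^d/d!$. A convex set that contains $0$ and has volume less than $\nu$ lies within distance $\gamma$ of a hyperplane through $0$. Otherwise it would contain $d$ points, each farther than $\gamma$ from the span of the preceding ones, and hence a simplex of volume greater than $\nu$.

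Let $\sigma\le\gamma$ and $I=[0,L]$. For $v\in\mathbb B$ define
\begin{align*}
f_t(v)&=\min\Big\{\min_{s\in[t,L]}\big(\ip v{y(s)}+\sigma s\big),\ \min_{s\in I}\ip v{y(s)}+2\sigma L\Big\},\\
h_t(v)&=\ip v{y(t)}+\sigma t-f_t(v).
\end{align*}
Then $f_t$ is nondecreasing in $t$, and $f_L-f_0\le2\sigma L$. The function $h_t(v)$ is nonnegative, convex in $v$ and $4$-Lipschitz in $t$. Moreover $h_0\le L$ and $h_t(0)=0$, and admissibility gives $h_t(u(t))=0$.

For a subinterval $J=[a,a']$, let $S_J=\{v\in\mathbb B\mid h_a(v)\le4|J|\}$. This convex set contains $0$ and $u(t)$ for every $t\in J$, and $S_I=\mathbb B$. If $J'$ is a half of $J$, then at the left end of $J'$ we have $h\le12|J'|$ on $S_J$. Thus $S_{J'}\supseteq\frac13S_J$.

Bisect $I$ repeatedly, stopping at $J$ when $\vol S_J<\nu$ or when a prescribed depth is reached. Choose that depth so large that the intervals of that depth which contain a breakpoint of $y$ or $u$ have total length at most $\epsilon L/4$. Every interval of the resulting partition has $\vol S_J\ge3^{-d}\nu$.

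Call such an interval $J=[a,a']$ \emph{bad} if $\ip{u(t)}{y(t)-y(s)}>\gamma|J|$ for some $s\le t$ in $J$. In that case, put $\mu=\gamma/20$ and take $v\in(1-\mu)u(t)+\mu S_J$. Then $\|v-u(t)\|\le2\mu$, and $h_t(v)\le8\mu|J|$ by convexity. Since $h_s(v)\ge0$,
$$f_{a'}(v)-f_a(v)\ge f_t(v)-f_s(v)\ge\ip v{y(t)-y(s)}-h_t(v)\ge\gamma|J|/2 .$$
Integrating over $v$ and summing over the bad intervals, we obtain
$$\frac\gamma2\,\mu^d\,3^{-d}\nu\sum_{J\ \mathrm{bad}}|J|\le2\sigma L\vol\mathbb B .$$
So, for $\sigma$ small in terms of $d$ and $\epsilon$, the bad intervals have total length at most $\epsilon L/4$.

Suppose that $J$ is not bad. If $\vol S_J<\nu$, let $P$ be the orthogonal projection onto a hyperplane as above. Then $\|u-Pu\|\le\gamma$ on $J$, so $(Py,Pu)$ is $2\gamma$-admissible on $J$. By induction, $\int_J\ip u{y'}\le(\epsilon/4+\gamma)|J|\le\epsilon|J|/2$. If instead $J$ contains no breakpoint, then $\ip u{y'}\le\gamma$ on $J$. All remaining intervals, including the bad ones, have total length at most $\epsilon L/2$, and $\ip u{y'}\le1$ on them. Adding these bounds proves the lemma.
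\end{proof}

\begin{lemma}\label{nested}
Let $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ be closed convex sets in $\R^d$ with a common point, and let $y_j\in\mathcal K_j$. Suppose that $t_j$ increases strictly to $\infty$ and that $\|y_{j+1}-y_j\|\le t_{j+1}-t_j$. Then
$$\sum_{j<J}\dist(y_j,\mathcal K_{j+1})=o(t_J).$$
\end{lemma}

\begin{proof}
We may assume that $t_0=0$ and that the common point is $0$. Let $y$ be the piecewise affine curve with $y(t_j)=y_j$, and put $d_j=\dist(y_j,\mathcal K_{j+1})$. If $d_j>0$, let $u_j$ be the unit vector pointing from $y_j$ to its projection onto $\mathcal K_{j+1}$. Then $\ip{u_j}{z-y_j}\ge d_j$ for all $z\in\mathcal K_{j+1}$. Choose $t_j'\in(t_j,t_{j+1}]$ with $\ip{u_j}{y(t_j')-y_j}=d_j$. Set $u=u_j$ on each $[t_j,t_j')$ and $u=0$ elsewhere. Then
$$\int_0^{t_J}\ip u{y'}\,dt=\sum_{j<J}d_j,\qquad\ip{u(t)}{y(t)}\le0,\qquad\ip{u(t)}{y(s)-y(t)}\ge0\quad(s\ge t).$$
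Let $Z$ be the set of cluster points of $y(s)/s$ as $s\to\infty$. It is nonempty and compact, and $\dist(y(s)/s,Z)\to0$. The last inequality above gives $\ip{u(t)}z\ge0$ for all $t$ and all $z\in Z$. Therefore, for all $s$ and $t$,
$$\ip{u(t)}{y(s)-y(t)}\ge\ip{u(t)}{y(s)}\ge-\dist(y(s),sZ).$$
Since $\sup_{s\le L}\dist(y(s),sZ)=o(L)$, for each $\sigma>0$ the pair $(y,u)$ is $\sigma$-admissible on $[0,t_J]$ once $J$ is large. Now apply Lemma \ref{curve}.
\end{proof}

\section{Convergence analysis}\label{sec3}

Assume (A1)--(A3). In this section $c$ and $C$ denote positive constants that depend only on $d$, $V$ and the compact sets in (A2); they may change from line to line. Put $\omega_k=\eta_k+\varepsilon_k^2+\varepsilon_{k+1}^2$, so that $\sum_{k=N}^{2N}\omega_k\le C$ for all $N\ge1$. The first two lemmas are perturbed forms of standard estimates for the PPA.

\begin{lemma}\label{res}
For $k\ge1$,
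$$\max_{k\le l\le4k}\|g^l\|^2+\sum_{l=k}^{4k}\|g^{l+1}-g^l\|^2\le C\|g^k\|^2 .$$
\end{lemma}

\begin{proof}
Let $\Delta=g^{k+1}-g^k$. Since $\bar w^{k+1}-\bar w^k=(1-\alpha_k)r^k-r^{k+1}$, monotonicity gives
$$\ip{\Delta}{H_{k+1}^{-1}g^{k+1}-(1-\alpha_k)H_k^{-1}g^k}\le0 .$$
It follows first that $\|g^{k+1}\|\le C\|g^k\|$. Both inverses above are within $C\sqrt{\omega_k}$ of $P=G_k^{-1}$, so
$$\frac{\alpha_k}2\big(\|g^{k+1}\|_P^2-\|g^k\|_P^2\big)+\Big(1-\frac{\alpha_k}2\Big)\|\Delta\|_P^2=\ip\Delta{P(\Delta+\alpha_kg^k)}\le C\sqrt{\omega_k}\,\|\Delta\|\|g^k\| .$$
By Young's inequality and $\|G_{k+1}^{-1}-P\|\le C\eta_k$,
$$\|g^{k+1}\|^2_{G_{k+1}^{-1}}+c\|\Delta\|^2\le(1+C\omega_k)\|g^k\|^2_{G_k^{-1}} .$$
Iterating this from $k$ to $4k$ proves the lemma.
\end{proof}

For $z\in\R^d$ define
$$s_k(z)=\ip{g^k}{\bar w^k-z}.$$
This function is affine in $z$ and nonnegative on $\Omega^*$. We regard $z$ as an approximate solution when $s_k(z)$ is almost nonnegative.

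\begin{lemma}\label{fejer}
Let $M\ge1$, $z\in\R^d$, $R>0$ and $0\le\sigma\le1/M$. Suppose that $s_k:=s_k(z)\ge-\sigma R^2$ for $M\le k<2M$, and put $D_k=\|w^k-z\|_{G_k}^2+R^2$. For these $k$ we have $\|\bar w^k-z\|^2\le CD_k$ and
\begin{equation}\label{step}
D_{k+1}+c|s_k|+c\|g^k\|^2\le(1+C\eta_k+C\sigma)D_k+C\varepsilon_k\|g^k\|\sqrt{D_k}.
\end{equation}
Moreover,
\begin{equation}\label{block}
\max_{M\le k\le2M}D_k+\sum_{k=M}^{2M-1}\big(|s_k|+\|g^k\|^2\big)+\Big\|\sum_{k=M}^{2M-1}\alpha_kg^k\Big\|^2\le CD_M .
\end{equation}
\end{lemma}

\begin{proof}
The identity $\|\bar w^k-z\|_{H_k}^2+\|r^k\|_{H_k}^2=\|w^k-z\|_{H_k}^2-2s_k$ bounds $\|\bar w^k-z\|^2$ and $\|w^{k+1}-z\|^2$ by $CD_k$. Next,
$$\|w^{k+1}-z\|_{G_k}^2=\|w^k-z\|_{G_k}^2-2\alpha_k\ip{G_kr^k}{\bar w^k-z}-\alpha_k(2-\alpha_k)\|r^k\|_{G_k}^2 .$$
The inner product differs from $s_k$ by at most $C\varepsilon_k\|g^k\|\sqrt{D_k}$, and $s_k\ge|s_k|-2\sigma D_k$. Replacing $G_k$ by $G_{k+1}$ on the left costs at most $C\eta_kD_k$. This proves \eqref{step}.

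As in \cite{HH}, the last term of \eqref{step} is at most $\frac c2\|g^k\|^2+C\varepsilon_k^2D_k$. Iteration then bounds the first two terms of \eqref{block}. Finally, $\alpha_kg^k=H_k(w^k-w^{k+1})$ differs from $G_k(w^k-z)-G_{k+1}(w^{k+1}-z)$ by at most $C(\eta_k\sqrt{D_M}+\varepsilon_k\|g^k\|)$. Telescoping and the Cauchy--Schwarz inequality bound the third term.
\end{proof}

Repeated use of \eqref{block} between $N$ and $N^2$ would lose a power of $N$. The next lemma shows that only a constant is lost.

\begin{lemma}\label{stable}
There are constants $C_0\ge1$ and $N_*$ with the following property. Let $N\ge N_*$ be a power of $2$, and let $z\in\R^d$ and $R>0$ satisfy
$$\|w^N-z\|\le R,\qquad s_k(z)\ge-R^2/N^2\quad(N\le k\le N^2).$$
Then $\|w^k-z\|\le C_0R$ for $N\le k\le N^2$.
\end{lemma}

\begin{proof}
Write $N=2^a$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$. We use Lemma \ref{fejer} with $\sigma=N^{-2}$. For $a\le j\le2a$, put $R_j=\max_{N\le k\le2^j}\sqrt{D_k}$. Then $R\le R_a\le CR$ and $R_j\le R_{j+1}\le CR_j$. For $a<j<2a$, estimate \eqref{block} on $I_{j-1}$ and Lemma \ref{res} give $\|g^{2^j}\|\le C2^{-j/2}R_j$. Using Lemma \ref{res} again, we get
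\begin{equation}\label{gbound}
\max_{2^j\le k\le2^{j+2}}\|g^k\|\le C2^{-j/2}R_j,\qquad\sum_{k=2^j}^{2^{j+2}}\|g^{k+1}-g^k\|\le CR_j .
\end{equation}
In particular, $\kappa_j:=2^{j/2}\|g^{2^{j+1}}\|/R_j\le C$. On $I_{j+1}$ we have $\|g^k\|\le C\kappa_j2^{-j/2}R_j$, and $\sum_{k\in I_{j+1}}\varepsilon_k\le C2^{j/2}$. Summing \eqref{step} therefore yields
$$R_{j+2}^2\le R_{j+1}^2\Big(1+C\kappa_j+C\sum_{k\in I_{j+1}}(\eta_k+N^{-2})\Big),\qquad a<j\le2a-2 .$$
By (A3), it follows that
\begin{equation}\label{growth}
R_J\le CR\exp\Big(C\sum_{a<j\le J-2}\kappa_j\Big),\qquad a\le J\le2a .
\end{equation}
We claim that the sum in \eqref{growth} is at most $C$ whenever $R_{J-1}\le\sqrt N R$. Granting this, $R_{J-1}\le\sqrt NR$ implies $R_J\le CR$, and the lemma follows by induction on $J$ for large $N$.

To prove the claim, fix $\kappa\in(0,1]$, and call $j\in(a,J-2]$ \emph{active} if $\kappa_j\ge\kappa$. Let $\Gamma=\lceil C_1\log(2/\kappa)\rceil$, where $C_1$ is a large constant. Suppose that there are active indices $j_0<\dots<j_d$ with $j_0\ge\Gamma$ and with all gaps at least $\Gamma$. We shall reach a contradiction in three steps.

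\emph{Step 1: a large inner product within one block.} Let $j$ be one of these indices. By Lemma \ref{res}, $\|g^k\|\ge c\kappa2^{-j/2}R_j$ on $I_j$. Put $h=h_j=\lfloor c_1\kappa2^{j/2}\rfloor$, where $c_1\le1$ is a small constant. By \eqref{gbound}, the mean over $k\in I_j$ of $\sum_{l=k}^{k+h-1}\|g^{l+1}-g^l\|$ is at most $Ch2^{-j}R_j$. Together with \eqref{block} and Markov's inequality, this shows that at least half of the $k\in I_j$ satisfy
$$\max_{k\le l\le k+h}\|g^l-g^k\|\le Cc_1\|g^k\|,\qquad|s_k|+|s_{k+h}|\le C2^{-j}R_j^2 .$$
Call these $k$ \emph{good}. Fix $c_1$ so small that $\ip{g^k}{r^l}=\ip{g^k}{H_l^{-1}g^l}\ge c\|g^k\|^2$ for good $k$ and $k\le l\le k+h$. Since $\bar w^k-\bar w^{k+h}=\sum_{l=k}^{k+h-1}\alpha_lr^l-r^k+r^{k+h}$, every good $k$ satisfies
\begin{equation}\label{diag}
\ip{g^k}{\bar w^k-\bar w^{k+h}}\ge(ch-C)\|g^k\|^2\ge c\kappa^32^{-j/2}R_j^2 .
\end{equation}
The last inequality holds because $j\ge\Gamma$ makes $h$ large when $C_1$ is large.

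\emph{Step 2: small inner products between blocks.} Let $j<i$ be two of the indices. Let $l$ be a good index of $I_i$, or such an index plus $h_i$. For $k\in I_j$, monotonicity gives
$$\ip{g^k}{\bar w^l-z}\le s_k+s_l-\ip{g^l}{\bar w^k-z}\le|s_k|+C2^{-i/2}R_iR_j .$$
Here we used \eqref{gbound} and $R_i\le\sqrt NR\le2^{i/2}R_j$. By \eqref{block}, we also have
$$\sum_{k\in I_j}|s_k|\le CR_j^2,\qquad\Big|\sum_{k\in I_j}\alpha_k\ip{g^k}{\bar w^l-z}\Big|\le CR_iR_j .$$
Using $|t|=2\max\{t,0\}-t$, we conclude that
\begin{equation}\label{off}
2^{-j}\sum_{k\in I_j}\big|\ip{g^k}{\bar w^l-z}\big|\le C(2^{-j}+2^{-i/2})R_iR_j\le C2^{-\Gamma/2}\,2^{-j/2}R_iR_j .
\end{equation}

\emph{Step 3: the rank bound.} Choose good indices $k_p\in I_{j_p}$ in the order $p=d,d-1,\dots,0$, and put
$$v_p=2^{j_p/2}g^{k_p}/R_{j_p},\qquad u_p=\big(\bar w^{k_p}-\bar w^{k_p+h_{j_p}}\big)/R_{j_p}.$$
These vectors have norm at most $C$. At least half of each block is good. So, by \eqref{diag}, \eqref{off} and Markov's inequality, the choices can be made so that
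$$\ip{v_p}{u_p}\ge c\kappa^3,\qquad|\ip{v_p}{u_q}|\le C2^{-\Gamma/2}\quad(p<q).$$
The matrix $(\ip{v_p}{u_q})$ has order $d+1$ and rank at most $d$, so its determinant is zero. In the expansion of the determinant, each term other than the diagonal product contains an entry with $p<q$. Hence $(c\kappa^3)^{d+1}\le C2^{-\Gamma/2}$, which is false when $C_1$ is large.

Thus at most $(d+1)\Gamma\le C\log(2/\kappa)$ indices are active. Since $\kappa_j\le C$,
$$\sum_{a<j\le J-2}\kappa_j\le C\int_0^1\#\{j\in(a,J-2]\mid\kappa_j\ge\kappa\}\,d\kappa\le C\int_0^1\log(2/\kappa)\,d\kappa\le C,$$
which is the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under {\rm(A1)--(A3)}, the sequence $\{w^k\}$ converges to some $w^\infty\in\Omega^*$, and
$$\|w^k-\bar w^k\|^2=o(1/k).$$
In particular, this holds for the dual-primal balanced ALM \eqref{alg} under condition \eqref{S}.
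\end{theorem}

\begin{proof}
Let $w^*\in\Omega^*$. Apply \eqref{block} with $z=w^*$, $\sigma=0$, $M=\lfloor k/2\rfloor$ and $R\downarrow0$. Together with Lemma \ref{res}, this gives
\begin{equation}\label{rate}
\|g^k\|\le Ck^{-1/2}\|w^{\lfloor k/2\rfloor}-w^*\|,\qquad k\ge2 .
\end{equation}
Put $N_j=2^{2^j}$, so that $N_{j+1}=N_j^2$, and let $y_j=\bar w^{N_j}$. Lemma \ref{stable} with $z=w^*$ shows that $\|w^k\|+\|\bar w^k\|=O(C_0^j)$ for $k\le N_j$. By \eqref{rate},
\begin{equation}\label{tiny}
\|g^{N_j}\|+\|w^{N_j}-y_j\|=O(C_0^jN_j^{-1/2}).
\end{equation}

Let $\mathcal K_j$ be the closed convex hull of $\{w^*,y_j,y_{j+1},\dots\}$. For large $j$, all $k\le N_{j+1}$ and all $i\ge j+3$, monotonicity and $N_i\ge N_j^8$ give
$$s_k(y_i)\ge\ip{g^{N_i}}{\bar w^k-y_i}\ge-O(C_0^{2i}N_i^{-1/2})\ge-N_i^{-3/8}\ge-N_j^{-3}.$$
Since $s_k$ is affine and $s_k(w^*)\ge0$, we have $s_k\ge-N_j^{-3}$ on $\mathcal K_{j+3}$. We may therefore apply Lemma \ref{stable} with $N=N_j$, with $z$ the projection of $y_j$ onto $\mathcal K_{j+3}$, and with $R=\|w^{N_j}-z\|+N_j^{-1/2}$. In view of \eqref{tiny}, the result is
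\begin{equation}\label{ell}
\ell_j:=\max_{N_j\le k\le N_{j+1}}\|w^k-y_j\|+\|y_{j+1}-y_j\|+2^{-j}\le C\dist(y_j,\mathcal K_{j+3})+O(2^{-j}).
\end{equation}

Put $t_J=\sum_{j<J}\ell_j$, and suppose that $t_J\to\infty$. Applying Lemma \ref{nested} to each residue class of $j$ modulo $3$, we get
$$\sum_{j<J}\dist(y_j,\mathcal K_{j+3})=o(t_{J+2}).$$
Also $\dist(y_j,\mathcal K_{j+3})\le\|y_j-w^*\|=O(1+t_j)$, so \eqref{ell} implies $t_{J+2}=O(t_J)$. Summing \eqref{ell} now gives $t_J=o(t_J)$, a contradiction.

Hence $\sum_j\ell_j<\infty$, and $\{y_j\}$ and $\{w^k\}$ converge to a common limit $w^\infty$. Since $g^{N_j}\in T(y_j)$ tends to zero and the graph of $T$ is closed, $w^\infty\in\Omega^*$. The rate follows from \eqref{rate} with $w^*=w^\infty$.
\end{proof}

\begin{remark}
There is an ergodic rate as well. Let $\tilde w_N$ be the average of $\bar w^N,\dots,\bar w^{2N-1}$ with weights proportional to $\alpha_k$, and let $e_N=\|w^N-w^\infty\|$. By \eqref{VI}, for $w\in\Omega$,
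$$\theta(\bar x^k)-\theta(x)+\ip{\bar w^k-w}{F(w)}\le s_k(w^\infty)+\ip{g^k}{w^\infty-w}.$$
Averaging and using \eqref{block}, we obtain
$$\theta(\tilde x_N)-\theta(x)+\ip{\tilde w_N-w}{F(w)}\le\frac CN\,e_N\big(e_N+\|w-w^\infty\|\big).$$
The right-hand side is $o(1/N)$, uniformly for $w$ in bounded sets.
\end{remark}

\section{Extensions to more general models}\label{sec4}

Consider the separable model
\begin{equation}\label{sep}
\min\Big\{\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=b\ (\text{or}\ge b),\ x_i\in\mathcal X_i\Big\},
\end{equation}
with real-valued convex functions $\theta_i$ and closed convex sets $\mathcal X_i$. Let $\Lambda=\R^m$ for equality constraints and $\Lambda=\R^m_+$ for inequality constraints. Write $A=(A_1,\dots,A_p)$ and $M_k=\sum_i\beta_{i,k}^{-1}A_iA_i^T+\delta_kI_m$. With variable parameters, the predictor of \cite[Section 4]{Xu} is
\begin{equation}\label{galg}
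\left\{\begin{aligned}
\bar\lambda^k&=\arg\min_{\lambda\in\Lambda}\big\{\tfrac12\|\lambda-\lambda^k\|_{M_k}^2+\ip\lambda{Ax^k-b}\big\},\\
\bar x_i^k&=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)+\tfrac{\beta_{i,k}}2\big\|x_i-x_i^k-\tfrac1{\beta_{i,k}}A_i^T(2\bar\lambda^k-\lambda^k)\big\|^2\Big\},
\end{aligned}\right.
\end{equation}
and the correction is the same as in \eqref{alg}.

\begin{theorem}
Suppose that \eqref{sep} has a saddle point and that $\alpha_k$ stays in a compact subset of $(0,2)$. Suppose that $\pi_k=(\beta_{1,k},\dots,\beta_{p,k},\delta_k)$ satisfies \eqref{S}, with $\pi_k$ and $\hat\pi_k$ in a compact subset of $(0,\infty)^{p+1}$. Then the iterates converge to a saddle point, and $\|w^k-\bar w^k\|^2=o(1/k)$.
\end{theorem}

\begin{proof}
Define $T$ by \eqref{VI} with $\theta=\sum_i\theta_i$ and $\Omega=\mathcal X_1\times\dots\times\mathcal X_p\times\Lambda$. By \cite[Lemma 4.1 and Proposition 4.1]{Xu}, the statement of Lemma \ref{pred} holds for \eqref{galg} with
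$$H(\pi_k)=\begin{pmatrix}\operatorname{diag}(\beta_{1,k}I,\dots,\beta_{p,k}I)&-A^T\\-A&M_k\end{pmatrix}.$$
This matrix depends smoothly on $\pi_k$. So (A1)--(A3) hold, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
The same argument covers the original balanced ALM \cite{HY}, whose matrix has $+A$ and $+A^T$ off the diagonal.
\end{remark}

\section{Sharpness of the conditions}\label{sec5}

Fix $\beta,\delta>0$, and take $\delta_k=\delta$ and $\alpha_k=1$. Let $\tau_k>0$ be nonincreasing. We treat two cases together, each with a hypothesis on $\tau_k$ and a restriction on $\beta_k$:
\begin{itemize}
\item[(a)] $\sup_N\sum_{k=N}^{N^2}\tau_k=\infty$, and we require $|\beta_{k+1}-\beta_k|\le\tau_k$;
\item[(b)] $\sup_k\sqrt k\,\tau_k=\infty$, and we require $|\beta_k-\beta|\le\tau_k$.
\end{itemize}
A schedule $\{\beta_k\}$ is \emph{allowed} if it lies in $[\beta/2,2\beta]$ and obeys the restriction. We construct a problem on which two coordinates of the iterates rotate slowly. Varying $\beta_k$ in phase with the rotation pushes the multiplier along a line of optimal multipliers. This is repeated at infinitely many scales.

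\subsection{The model}

In \eqref{problem} take
\begin{equation}\label{example}
A=\begin{pmatrix}0&1&0\\0&1&1\end{pmatrix},\quad b=0,\quad\mathcal X=\R^2\times\{0\},\quad\theta(x)=\max_{q\in\R}\{\psi(x_1,q)+qx_2\}.
\end{equation}
Here $\psi$ is the sum of
$$\psi_0(s,q)=\tfrac L4\big[(|s|-1)_+^2-(|q|-1)_+^2\big]$$
and a convex-concave $C^1$ function, so that $\theta$ is finite and convex. The \emph{field} $\Phi=(\partial_1\psi,-\partial_2\psi)$ of $\psi$ is monotone. We only use fields that are $L$-Lipschitz and vanish at $0$. Then $w=0$ is a saddle point, because $\theta(x)\ge\psi(x_1,0)\ge\psi(0,0)=\theta(0)$. The constant $L\in(0,1)$ will be small.

The field of $-sq$ is the rotation $Q(s,q)=(-q,s)$. We need a version of it that vanishes near the origin. Fix $\zeta\in C_c^\infty(\R)$ with $\zeta(s)=s$ on $[-1,1]$. Define $\chi$ by $\chi''=\|\zeta\|_\infty|\zeta''|$ and $\chi(0)=\chi'(0)=0$. The function
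$$\psi_1(s,q)=-sq+\zeta(s)\zeta(q)+\chi(s)-\chi(q)$$
is convex-concave and has a bounded Hessian. Its field $\Psi$ vanishes on the unit disc, and $\sup\|\Psi-Q\|<B_0$ for some $B_0\ge2$. The field of $\rho^2\psi_1(\cdot/\rho)$ is $\Psi_\rho=\rho\Psi(\cdot/\rho)$. It has the same Lipschitz constant as $\Psi$, and it tends to $Q$ uniformly as $\rho\downarrow0$.

Call $\Phi$ \emph{flat at scale $\rho$} if it vanishes on the disc of radius $\rho$, has no zero of norm at least $B_0\rho$, and has Lipschitz constant less than $L$. The field of $\psi_0$ is flat at scale $1$. A monotone field that vanishes on the disc of radius $\rho$ satisfies
\begin{equation}\label{diss}
\ip{\Phi(\xi)}\xi\ge\rho\|\Phi(\xi)\| .
\end{equation}
It follows that if $\Phi$ is flat at scale $\rho$ and $\varphi>0$ is small, then $\Phi+\varphi\Psi_{\rho'}$ is flat at scale $\rho'$ for every $\rho'\le\rho$. Indeed, by \eqref{diss}, each zero of the sum is a zero of $\Psi_{\rho'}$.

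Next we write out \eqref{alg}, starting from $x^0=(1,0,0)$ and $\lambda^0=0$. Define
$$\mu(t)=\frac{t(1+2t\delta)}{t^2\delta^2+3t\delta+1},\qquad\nu(t)=\frac{t\delta}{1+2t\delta}.$$
Then $(t^{-1}AA^T+\delta I)^{-1}(1,1)^T=\mu(t)\,(1-\nu(t),\nu(t))^T$, and $\nu'>0$. The $x$-subproblem is a convex-concave min-max problem in $(x,q)$. Denote its saddle point by $(x^{k+1},q_k)$, and put
$$\xi^k=(x_1^k,\ \lambda_1^{k+1}+\lambda_2^{k+1}),\qquad\bar\xi^k=(x_1^{k+1},q_k),\qquad\Phi_k=\Phi(\bar\xi^k),\qquad\Phi_{-1}=0 .$$
The multiplier update and the stationarity conditions become $x_2^{k+1}=\Phi_{k,2}$ and
\begin{equation}\label{red}
\begin{aligned}
\xi^{k+1}&=\xi^k-\big(\Phi_{k,1}/\beta_k,\ \mu(\beta_{k+1})\Phi_{k,2}\big),\\
\bar\xi^k&=\xi^k-\big(\Phi_{k,1}/\beta_k,\ \beta_k\Phi_{k,2}+(\mu(\beta_k)-\beta_k)\Phi_{k-1,2}\big),\\
\lambda_2^{k+2}-\lambda_2^{k+1}&=\nu(\beta_{k+1})(\xi_2^{k+1}-\xi_2^k).
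\end{aligned}
\end{equation}
Let $L$ be small in terms of $\beta$ and $\delta$. The second line is then a fixed point equation for $\bar\xi^k$ given by a contraction. Hence the saddle point of the subproblem exists. Moreover, for a fixed schedule, each iterate depends continuously on $\Phi$ under locally uniform convergence. Since $\|\Phi_k\|\le L\|\bar\xi^k\|$, induction in \eqref{red} also gives
\begin{equation}\label{comp}
\|\bar\xi^k\|\le2\|\xi^k\|,\qquad\tfrac12\|\xi^k\|\le\|\xi^{k+1}\|\le2\|\xi^k\| .
\end{equation}
In particular $\xi^k\ne0$ for all $k$, since $\xi^0=(1,0)$.

\subsection{Divergence results}

We first choose a rotation speed $\varphi$, a final index $K$ and amplitudes $a_k$ for the variation of $\beta_k$. Write $\Delta a_k=a_{k+1}-a_k$.

\begin{lemma}\label{profile}
For each $k_0\ge1$ there is a sequence of triples $(\varphi,K,\{a_k\}_{k=k_0}^K)$, with $\varphi>0$, $a_k\ge0$ and $a_{k_0}=a_K=0$, along which
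$$\varphi^2K\to0,\qquad\sum_k|\Delta a_k|\to0,\qquad\varphi\sum_ka_k\to\infty .$$
In addition, $\max_k(|\Delta a_k|+\varphi a_k)/\tau_k\to0$ in case {\rm(a)}, and $\max_ka_k/\tau_k\to0$ in case {\rm(b)}.
\end{lemma}

\begin{proof}
In case (b), choose $K$ so that $W:=\sqrt K\tau_K\to\infty$. Take $\varphi=W^{-1/3}K^{-1/2}$, and $a_k=W^{-1/3}\tau_K$ for $k_0<k<K$.

In case (a), we may replace $\tau_k$ by $\min\{\tau_k,1/k\}$. If $k\tau_k$ is bounded, this changes the sums by at most a constant factor. Otherwise, for each $W>1$ there are arbitrarily large $k$ with $\tau_k\ge W/k$. The new sequence then equals $1/l$ for $k/W\le l\le k$, and this range contributes $\log W-o(1)$ to one of the sums. So the hypothesis is preserved.

Now choose $N$ so that $W:=\sum_{k=N}^{N^2}\tau_k\to\infty$, and note that $W\le1+\log N$. Put $K=N^2$, $P=N\lceil W\rceil$, $\varphi=1/P$ and
$$a_k=W^{-1/2}\sum_{l=k}^{\min\{k+P,K\}-1}\tau_l\quad(P\le k\le K),\qquad a_k=a_P\quad(k_0<k<P).$$
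Then $\varphi^2K\le W^{-2}$ and $a_P\le W^{-1/2}$. For $k>k_0$ the amplitudes are nonincreasing, and both $|\Delta a_k|$ and $\varphi a_k$ are at most $W^{-1/2}\tau_k$. Finally,
$$\varphi\sum_ka_k\ge W^{-1/2}\sum_{l=2P}^{K-1}\tau_l\ge W^{-1/2}\big(W-O(\log W)\big)\to\infty .\qedhere$$
\end{proof}

\begin{lemma}\label{drift}
Let $L$ be sufficiently small in terms of $\beta$, $\delta$ and $B_0$. Let $\Phi^\circ$ be flat at scale $\rho$, take an allowed schedule that is eventually equal to $\beta$, and fix a sufficiently large $k_0$. For every late triple of Lemma \ref{profile}, the values $\beta_k$ with $k_0<k<K$ can be changed so that the schedule remains allowed and, along the triples,
$$\max_{k\ge k_0}|\beta_k-\beta|\to0\qquad\text{and}\qquad\lambda_2^{K+1}\to-\infty .$$
Here the iterates are those of the field $\Phi=\Phi^\circ+\varphi Q$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ depend only on $\beta$, $\delta$ and $B_0$. The symbols $O$ and $o$ refer to the sequence of triples. They are uniform in $k$, and may depend on all fixed data.

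The iterates for $\Phi^\circ$ converge by Theorem \ref{main}, so by \eqref{red} $\xi^k$ tends to a zero of $\Phi^\circ$. Thus, for large $k_0$, we have $0<\|\xi^{k_0}\|<B_0\rho$ and $\beta_k=\beta$ for $k\ge k_0$. From now on we use the field $\Phi$. By continuity, for late triples $\|\xi^{k_0}\|$ stays below $B_0\rho$ and away from zero, and $\lambda_2^{k_0+1}=O(1)$.

Put $f_k=\|\Phi^\circ(\bar\xi^k)\|$. For $k_0\le k\le K$ define
\begin{equation}\label{feedback}
S_k=\sum_{l=k_0}^{k-1}\Phi_1^\circ(\bar\xi^l)/\beta_l,\qquad\beta_k=\beta+a_k(\xi_1^k+S_k).
\end{equation}
This is a valid recursion, since $\xi_1^k$ and $S_k$ depend only on $\beta_0,\dots,\beta_{k-1}$. By \eqref{red}, the increment of $\xi_1^k+S_k$ at step $k$ is $\varphi q_k/\beta_k$.

\emph{Step 1: upper bounds.} We show by induction that, for a constant $B\ge B_0$ independent of $L$ and $\rho$, and for all late triples,
\begin{equation}\label{boot}
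\|\xi^k\|\le B\rho,\qquad\sum_{l=k_0}^{k-1}f_l\le B\rho\qquad(k_0\le k\le K).
\end{equation}
Assume this up to an index $k'<K$, and let $k_0\le k\le k'$. Then $f_k\le2LB\rho$ by \eqref{comp}, and $\|\Phi_k\|\le f_k+O(\varphi)$. From \eqref{feedback},
\begin{equation}\label{tol}
|\beta_{k+1}-\beta|=O(a_{k+1}),\qquad|\beta_{k+1}-\beta_k|=O(|\Delta a_k|+\varphi a_k).
\end{equation}
In particular $\beta_{k+1}\in[\beta/2,2\beta]$. With $\gamma(t)=t\mu(t)$, define the energy
$$E_k=\tfrac12(\xi_2^k)^2+\int_0^{\xi_1^k}s\,\gamma\big(\beta+a_k(s+S_k)\big)\,ds .$$
Since $\max_ka_k\to0$, we have $c\|\xi^k\|^2\le E_k\le C\|\xi^k\|^2$ up to the index $k'+1$.

For frozen $a_k$ and $S_k$, the energy has gradient $(\gamma(\beta_k)\xi_1^k,\ \xi_2^k)$ at $\xi^k$, and its Hessian has norm at most $C$. Updating $a_k$ and $S_k$ changes it by $O(|\Delta a_k|+a_kf_k)$. Replacing $\mu(\beta_{k+1})$ by $\mu(\beta_k)$ in \eqref{red} is controlled by \eqref{tol}, and the first-order term is then $-\mu(\beta_k)\ip{\xi^k}{\Phi_k}$. Finally, $\|\xi^k-\bar\xi^k\|\le C(\|\Phi_k\|+\|\Phi_{k-1}\|)$ and $\ip{\bar\xi^k}{Q\bar\xi^k}=0$. Taylor's formula therefore gives
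\begin{equation}\label{energy}
\big|E_{k+1}-E_k+\mu(\beta_k)\ip{\bar\xi^k}{\Phi^\circ(\bar\xi^k)}\big|\le C(f_k^2+f_{k-1}^2)+O(\varphi^2+|\Delta a_k|+a_kf_k).
\end{equation}
The $O$-terms add up to $o(1)$. Also $f_{k_0-1}\le4LB_0\rho$ by \eqref{comp}. Summing \eqref{energy} and using \eqref{diss}, we obtain
$$E_{k'+1}+(c-CLB)\rho\sum_{k=k_0}^{k'}f_k\le C\rho^2+o(1).$$
Choose $B$ large, and then $L$ so small that $CLB\le c/2$. This gives \eqref{boot} at $k'+1$ and closes the induction. By \eqref{tol} and Lemma \ref{profile}, the schedule is allowed for late triples, and $\max_{k\ge k_0}|\beta_k-\beta|\to0$.

\emph{Step 2: a lower bound.} If $\|\xi^k\|\le\rho/4$, then $f_k=f_{k-1}=0$ by \eqref{comp}. By \eqref{energy}, the energy changes by $o(1)$ along any run of consecutive such indices. A maximal run begins either at $k_0$ or at a point of norm at least $\rho/8$. Hence $\|\xi^k\|\ge\rho_1$ for $k_0\le k\le K$, where $\rho_1>0$ is the same for all late triples.

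\emph{Step 3: the drift.} We have $\Phi_k=\varphi Q\xi^k+O(f_k+f_{k-1}+\varphi^2)$. So \eqref{red} gives
$$\xi_1^{k+1}\xi_2^{k+1}-\xi_1^k\xi_2^k=\varphi\big[(\xi_2^k)^2/\beta_k-\mu(\beta_{k+1})(\xi_1^k)^2\big]+O(f_k+f_{k-1}+\varphi^2).$$
Multiply by $a_k$ and sum by parts. This yields $\varphi\sum_ka_k(\xi_2^k)^2\le C\varphi\sum_ka_k(\xi_1^k)^2+o(1)$. By Step 2 and $\varphi\sum_ka_k\to\infty$, it follows that
\begin{equation}\label{large}
\varphi\sum_ka_k(\xi_1^k)^2\to\infty .
\end{equation}
The sequence $a_kS_k$ has total variation $O(1)$. So the last line of \eqref{red} and another summation by parts give
$$\lambda_2^{K+1}=\sum_{k=k_0+1}^K\big[\nu(\beta_k)-\nu(\beta+a_kS_k)\big](\xi_2^k-\xi_2^{k-1})+O(1).$$
By the mean value theorem, the bracket equals $a_k\xi_1^k$ times a factor in $[c,C]$. Since $\bar\xi_1^{k-1}=\xi_1^k$, we also have $\xi_2^k-\xi_2^{k-1}=-\mu(\beta_k)\varphi\xi_1^k+O(f_{k-1})$. Therefore
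$$\lambda_2^{K+1}\le-c\,\varphi\sum_ka_k(\xi_1^k)^2+O(1),$$
and \eqref{large} completes the proof.
\end{proof}

\begin{theorem}\label{diverge}
In each of the cases {\rm(a)} and {\rm(b)}, there are a problem \eqref{example} with a saddle point and an allowed schedule with $\beta_k\to\beta$ for which the sequence $\{w^k\}$ generated by \eqref{alg} is unbounded.
\end{theorem}

\begin{proof}
Start with the field of $\psi_0$ and the constant schedule. Suppose that after $j$ stages we have a flat field $\Phi^{(j)}$, an allowed schedule that is eventually equal to $\beta$, and indices $K_1<\dots<K_j$ with
\begin{equation}\label{stage}
\lambda_2^{K_i+1}<-i\qquad(1\le i\le j).
\end{equation}
Apply Lemma \ref{drift} with $k_0$ beyond all $K_i+1$. Choose a triple so late that $\lambda_2^{K+1}<-j-1$, that $\varphi$ and the changes of $\beta_k$ are at most $2^{-j}$, and that $\Phi^{(j)}+\varphi\Psi_{\rho'}$ is flat for all small $\rho'$. By continuity, \eqref{stage} also survives for a late triple. Set $K_{j+1}=K$, and regard the new schedule as a fixed sequence of numbers. By continuity again, all $j+1$ inequalities hold for $\Phi^{(j+1)}=\Phi^{(j)}+\varphi\Psi_{\rho'}$ when $\rho'$ is small.

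The coefficients $\varphi$ are summable. Hence the functions $\psi$ and their fields converge locally uniformly, and the limit defines a problem of the form \eqref{example}. Each $\beta_k$ is fixed after finitely many stages, and the final schedule is allowed and tends to $\beta$. By continuity, the iterates of the limit problem satisfy $\lambda_2^{K_i+1}\le-i$ for every $i$.
\end{proof}

\begin{corollary}\label{iff}
Let $\tau_k>0$ be nonincreasing, and consider \eqref{alg} with $\pi_k$ and $\alpha_k$ in compact subsets of $(0,\infty)^2$ and $(0,2)$. Say that a restriction on $\{\pi_k\}$ \emph{guarantees convergence} if $\{w^k\}$ converges for every problem \eqref{problem} with a saddle point, every starting point and all parameters that obey it.
\begin{itemize}
\item[\rm(a)] The restriction $\|\pi_{k+1}-\pi_k\|\le\tau_k$ guarantees convergence if and only if $\sup_N\sum_{k=N}^{N^2}\tau_k<\infty$.
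\item[\rm(b)] For any $\pi\in(0,\infty)^2$, the restriction $\|\pi_k-\pi\|\le\tau_k$ guarantees convergence if and only if $\tau_k=O(k^{-1/2})$.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{main}, with $\hat\pi_k=\pi_k$ in (a) and $\hat\pi_k=\pi$ in (b). Necessity is Theorem \ref{diverge}.
\end{proof}

\section{Conclusions}\label{sec6}

The dual-primal balanced ALM converges, with an $o(1/k)$ squared residual, under parameter changes that need not be summable. Changes of size $O(1/(k\log k))$ and fluctuations of size $O(k^{-1/2})$ are safe, separately or together, and for each kind we have characterized the safe nonincreasing tolerances. The characterization concerns tolerance rules: a particular schedule that violates \eqref{S} may still converge. In our examples it is the multiplier that diverges, and we leave open whether the primal iterates alone converge under weaker conditions.

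\end{document}
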